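\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Sharp threshold and generalization error of OT-Flow in the joint limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
OT-Flow trains a continuous normalizing flow by maximum likelihood with a kinetic energy penalty of weight $1/\alpha$. Its convergence has been studied for $\alpha\to\infty$ with infinite data, and for sample size $N\to\infty$ with $\alpha$ and the network fixed. We determine what happens when $\alpha$, $N$ and the network grow together, for velocity fields on the $d$-dimensional torus clipped in a Sobolev norm of order $s+1$. First, we compute the $\Gamma$-limit of the training loss. It contains a new term, given by a Weyl law, which measures how much sampling noise a flow can fit. As a consequence, for every pair of distinct smooth positive densities, the trained velocity converges to the optimal transport velocity if and only if $1\ll\alpha\ll N^{2s/(2s+d)}$. Second, the same term gives the exact asymptotics of the test error. An unregularized flow selects the transport with the largest error constant. A suitable kinetic penalty strictly lowers the error, by a factor that is unbounded in the clipping radius when $d\ge2$.
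\end{abstract}

\noindent{\small\textbf{\textit{Mathematics Subject Classification:}} 49Q22; 49J45; 62G07; 68T07}

\section{Introduction}

Continuous normalizing flows (CNFs) \cite{chen,ffjord} generate samples by moving a simple distribution along a learned velocity field. Many fields produce the same distribution, so the likelihood does not determine the flow. OT-Flow \cite{onken}, following \cite{finlay}, adds a penalty from optimal transport (OT) to choose among them. Two basic questions are whether the trained model does learn the optimal transport, and whether the penalty helps it generalize. This paper answers both in a regime where the data, the network and the penalty parameter all grow.

Let $\rho_0$ be the data density and $\rho_1$ the reference density. A velocity field $v$ defines a flow $z_t=z_t^v$ and a generated density $\rho^v$ by
\begin{equation}\label{eq:flow}
\partial_tz_t(x)=v(z_t(x),t),\quad z_0=\id,\qquad
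\log\rho^v=\log\rho_1\circ z_1+\int_0^1(\dv v_t)\circ z_t\,dt ,
\end{equation}
where $v_t=v(\cdot,t)$. We call $v$ an \emph{exact transport} if $\rho^v=\rho_0$. Among exact transports, the mean kinetic energy $K(v)$ is minimized by the Benamou--Brenier field $v_*$ \cite{bb}, whose time-one map is the optimal map $T_*$. Given samples $X_1,\dots,X_N$ from $\rho_0$, OT-Flow minimizes
\begin{equation}\label{eq:loss}
J_N(v)=\frac1N\sum_{i=1}^N\Big[-\log\rho^v(X_i)+\frac1\alpha\int_0^1|v(z_t(X_i),t)|^2dt\Big].
\end{equation}
The choice $\alpha=\infty$ gives the plain CNF.

Jing and Li \cite{jingli} showed that the population version of \eqref{eq:loss} $\Gamma$-converges to the OT problem as $\alpha\to\infty$. They also showed that minimizers converge as $N\to\infty$ for fixed $\alpha$ and a fixed network with clipped parameters. They suggest combining these limits with a growing network, but leave open how the parameters should be coupled. Scagliotti and Farinelli \cite{sf} use $\Gamma$-convergence for neural ODEs fitted to a precomputed discrete optimal coupling. Marzouk, Ren, Wang and Zech \cite{mrwz} give rates for the density learned by a likelihood-trained flow, and \cite{mrz} gives approximation bounds for flows with straight trajectories. Anderes and Coram \cite{ac} prove existence and a spline representation for penalized likelihood estimators over the kind of Hilbert space used here. For flow matching with affine fields, \cite{kgl} gives conditions under which a penalty lowers the risk. None of these works identifies the transport that \eqref{eq:loss} selects in the joint limit.

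We study this limit on the torus, with $v$ clipped to the ball of radius $R$ in $\cH=L^2([0,1];H^{s+1})$. For a wide network with Fourier features this is Euclidean clipping of the weights. Put $\eps_N=N^{-2s/(2s+d)}$. All exact transports have the same population likelihood. However, a flow near an exact transport $v$ can spend its unused norm on fitting the noise in the sample. We show that the best gain in log-likelihood is asymptotic to $\eps_N\Psi(v)$, where
\[
\Psi(v)=c_{d,s}\,W(v)^{\frac{2s}{2s+d}}\big(R^2-\|v\|_\cH^2\big)^{\frac{d}{2s+d}}
\]
and $W(v)$ is an explicit phase-space volume built from $\nabla z_t$. This gain competes with the penalty $K(v)/\alpha$.

Our results have two parts. The first describes the transport. If $\alpha_N\to\infty$ and $\alpha_N\eps_N\to b$, the rescaled loss $\Gamma$-converges almost surely to $K-b\Psi$ on exact transports (Theorem \ref{thm:gamma}). For $b=0$ we obtain convergence to $v_*$ with a rate (Theorem \ref{thm:rate}). For $b>0$ and $\rho_0\ne\rho_1$, the field $v_*$ is never a minimizer, so the threshold is sharp for all such data (Theorem \ref{thm:threshold}). In particular, the limits in $\alpha$ and $N$ do not commute.

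The second part describes the test error $\KL[\rho_0\|\rho^v]$ (Theorem \ref{thm:risk}). With $\gamma=\frac{2s-d}{2s+d}$ and $\rho_0\neq\rho_1$, the conclusions are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Regime & Limit $v$ of the trained fields & Limit of (test error)$/\eps_N$\\
\midrule
$\eps_N^{-1/2}\ll\alpha_N\ll\eps_N^{-1}$ & $v_*$ & $\gamma\Psi(v_*)$\\
$\alpha_N\eps_N\to b\in(0,\infty)$ & a minimizer of $K-b\Psi$, never $v_*$ & $\gamma\Psi(v)>\gamma\Psi(v_*)$\\
$\alpha_N\gg\eps_N^{-1}$, or plain CNF & a maximizer of $\Psi$, never $v_*$ & $\gamma\max\Psi>\gamma\Psi(v_*)$\\
\bottomrule
\end{tabular}
\end{center}
For $d\ge2$, the last error exceeds the first by a factor of at least $cR^\gamma$. To our knowledge, this is the first proof that OT regularization improves the generalization of a likelihood-trained flow.

The proofs combine known tools: estimates for Sobolev flows \cite{bv}, Weyl's law \cite{hormander,shubin} and Talagrand's inequality \cite{talagrand}. The idea of expanding a nonparametric likelihood ratio as a quadratic form in the noise is familiar from \cite{fzz}, and maximizing noise minus a quadratic loss over a convex set appears in \cite{chatterjee}. What is new is the dependence of this quantity on the transport, and its consequences for training.

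Section \ref{sec:setup} fixes the setting. Section \ref{sec:lik} computes the limit of the empirical likelihood. Section \ref{sec:joint} proves the main theorems, and Section \ref{sec:dis} discusses their scope. Two elementary lemmas are proved in the appendices.

\section{Setup and notations}\label{sec:setup}

Let $\rho_0,\rho_1$ be smooth positive probability densities on $\T=\R^d/\mathbb Z^d$. For example, $\rho_1$ may be a periodized Gaussian. Fix an integer $s>d/2+1$ and set
\[
p=\frac d{2s}\in(0,1),\qquad \gamma=\frac{1-p}{1+p},\qquad \beta=\frac{\pi p}{\sin\pi p},\qquad \eps_N=N^{-1/(1+p)} .
\]
We write $\|g\|_\sigma=\|(1-\Delta)^{\sigma/2}g\|_{L^2(\T)}$, and note that $H^s\subset C^1$. The norms of $L^2(\rho_0)$ and $L^2(\T\times[0,1])$ are $\|\cdot\|_{\rho_0}$ and $\|\cdot\|_{L^2}$. The working space is
\[
\cH=L^2([0,1];H^{s+1}(\T;\R^d)),\qquad B_R=\{v:\|v\|_\cH\le R\}.
\]
With the weak topology, $B_R$ is compact and metrizable. A field is called \emph{smooth} if it lies in $L^2([0,1];H^\sigma)$ for every $\sigma$. We lift flows to $\R^d$, so that $z_t-\id$ is periodic. Constants $c,C$ depend only on $d,s,\rho_0,\rho_1$ unless stated otherwise, and $C_R$ denotes a constant of the form $Ce^{CR}$.

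Let $X_1,X_2,\dots$ be i.i.d.\ with law $\rho_0$, and write
\[
Pf=\int f\rho_0\,dx,\qquad P_Nf=\frac1N\sum_{i\le N}f(X_i),\qquad \zeta_N=P_N-P.
\]
For $v\in\cH$ define
\[
f_v=\log\frac{\rho^v}{\rho_0},\qquad k_v=\int_0^1|v_t|^2\circ z_t\,dt,\qquad K(v)=Pk_v,\qquad K_N(v)=P_Nk_v .
\]
The test error is
\[
\cD(v)=-Pf_v=\KL[\rho_0\|\rho^v]=\KL[(z_1)_\#\rho_0\|\rho_1],
\]
and the set of admissible exact transports is $\cM=\{v\in B_R:f_v=0\}$. We use \eqref{eq:loss} with $\alpha=\alpha_N\in[1,\infty]$. Setting $G_N(v)=-P_Nf_v/\eps_N$ and $b_N=\alpha_N\eps_N$, we have
\begin{equation}\label{eq:rescale}
\eps_N^{-1}\big(J_N+P_N\log\rho_0\big)=G_N+b_N^{-1}K_N .
\end{equation}

\begin{definition}
A sequence $v_N\in B_R$ is \emph{trained} if $J_N(v_N)\le\inf_{B_R}J_N+o(\eps_N)$.
\end{definition}

This includes minimizers over explicit networks. Let $\sigma_0=\sin+\cos$. For weights $\theta_{j,k}\in\R^d$, consider the two-layer network with frozen first layer
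\begin{equation}\label{eq:net}
v_\theta(x,t)=\sqrt\ell\sum_{k\in\mathbb Z^d,\,|k|\le\ell}\frac{\theta_{j,k}\,\sigma_0(2\pi k\cdot x)}{(1+4\pi^2|k|^2)^{(s+1)/2}},\qquad \frac{j-1}\ell\le t<\frac j\ell,\quad 1\le j\le\ell .
\end{equation}
The Euclidean norm $|\theta|$ equals $\|v_\theta\|_\cH$.

\begin{lemma}\label{lem:net}
For every sample, $\min_{|\theta|\le R}J_N(v_\theta)\le\inf_{B_R}J_N+C_R\ell^{-1/2}$. Hence the minimizers over the clipped networks with $\ell\ge N^2$ form a trained sequence.
\end{lemma}
\noindent The proof is in Appendix \ref{app:net}.

We next recall the solution of the OT problem. By \cite{ce}, there is a smooth periodic $\psi$ with $I+\nabla^2\psi>0$ such that $T_*=\id+\nabla\psi$ pushes $\rho_0$ to $\rho_1$. Define
\[
z_t^*=\id+t\nabla\psi,\qquad v_*(\cdot,t)=\nabla\psi\circ(z^*_t)^{-1},\qquad \varphi_t\circ z_t^*=\psi+\tfrac t2|\nabla\psi|^2 .
\]
Then $v_*=\nabla\varphi$ and $\partial_t\varphi+\frac12|\nabla\varphi|^2=0$. Differentiating $\varphi_t\circ z^v_t$ in time gives, for every $v\in\cH$,
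\begin{equation}\label{eq:calib}
k_v=e_v+2\varphi_1\circ z_1-2\varphi_0,\qquad e_v:=\int_0^1|v-v_*|^2(z_t,t)\,dt .
\end{equation}
We measure the velocity error by $\cE(v)=Pe_v$. By \eqref{eq:calib} and Pinsker's inequality,
\begin{equation}\label{eq:Klower}
\big|K(v)-K(v_*)-\cE(v)\big|\le C\sqrt{\cD(v)} .
\end{equation}
In particular, $v_*$ is the unique minimizer of $K$ among exact transports.

We now define the new term. For $(x,\xi)\in\T\times(\R^d\setminus\{0\})$ let
\begin{equation}\label{eq:W}
\begin{split}
a_v(x,\xi)&=\rho_0(x)\int_0^1\frac{|\nabla z_t(x)^{-T}\xi|^{-2s}}{\det\nabla z_t(x)}\,dt,\\
W(v)&=\frac{\operatorname{vol}\{a_v>1\}}{(2\pi)^d}=\frac1{d(2\pi)^d}\int_\T\int_{S^{d-1}}a_v(x,\omega)^p\,d\omega\,dx .
\end{split}
\end{equation}
For $v\in B_R$ put $r_v^2=R^2-\|v\|_\cH^2$ and $\Lambda_v(\kappa)=\beta W(v)\kappa^{-p}$, and set
\begin{equation}\label{eq:Psi}
\Psi(v)=\frac12\inf_{\kappa>0}\big(\Lambda_v(\kappa)+\kappa r_v^2\big)=\frac{1+p}{2p}\big(p\beta W(v)\big)^{\frac1{1+p}}\,r_v^{\frac{2p}{1+p}} .
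\end{equation}
If $r_v>0$, the infimum is attained at a unique $\kappa_v$, and
\begin{equation}\label{eq:kappa}
\kappa_vr_v^2=p\Lambda_v(\kappa_v),\qquad \Psi(v)=\tfrac{1+p}2\Lambda_v(\kappa_v).
\end{equation}

Finally, we use two standard facts about $\Gamma$-convergence on a compact metric space \cite{braides}. The $\Gamma$-$\limsup$ of a sequence of functionals is lower semi-continuous. If the sequence $\Gamma$-converges, its infima converge to the minimum of the limit, and every cluster point of asymptotic minimizers is a minimizer of the limit.

\section{Convergence of the empirical likelihood}\label{sec:lik}

In this section we determine the limit of $G_N$. We first find the set of log-densities that can be reached near a given field, and then maximize the empirical likelihood over this set.

\subsection{The flows and their induced norms}

The following estimates are standard in the theory of Sobolev flows \cite{bv}. A proof is given in Appendix \ref{app:flow}.

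\begin{lemma}\label{lem:flow}
Let $v,v',v_n\in B_R$, with flows $z,z',z^n$.
\begin{enumerate}[(i)]
\item For integers $0\le\sigma\le s+1$ and with $C=C(d,s)$,
\[
\|g\circ z_t^{\pm1}\|_\sigma\le e^{CR}\|g\|_\sigma,\qquad \|z_t^{\pm1}-\id\|_{s+1}\le e^{CR}\|v\|_\cH .
\]
\item If $v_n\wto v$, then $\sup_t\|z_t^n-z_t\|_s\to0$, and $g\circ z_t^n\to g\circ z_t$ in $H^s$ for each $g\in H^s$. Moreover, composition with $z_t^n\circ z_t^{-1}$ or with its inverse has norm at most $1+o(1)$ on $H^s$, uniformly in $t$.
\item $\sup_t\|z'_t-z_t\|_0+|K(v')-K(v)|\le C_R\|v'-v\|_{L^2}$.
\end{enumerate}
\end{lemma}

Define $A_v:L^2([0,1];H^s)\to H^s$ and a Hilbert norm on $H^s$ by
\[
A_vg=\int_0^1g_t\circ z_t\,dt,\qquad [f]_v=\min\{\|g\|_{L^2H^s}:A_vg=f\}.
\]
The choice $g_t=f\circ z_t^{-1}$ shows that $A_v$ is onto. By Lemma \ref{lem:flow}(i), $[\cdot]_v$ is equivalent to $\|\cdot\|_s$, and clearly $[\cdot]_0=\|\cdot\|_s$. If $f=A_{v_n}g$, then $f=A_v(g_t\circ z_t^n\circ z_t^{-1})$, and the roles of $v_n$ and $v$ can be exchanged. Hence Lemma \ref{lem:flow}(ii) gives
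\begin{equation}\label{eq:normcont}
v_n\wto v\quad\Longrightarrow\quad [f]_{v_n}/[f]_v\to1\ \text{ uniformly in }f\ne0 .
\end{equation}
It also shows that $W$ is weakly continuous. By \eqref{eq:flow},
\begin{equation}\label{eq:fv}
f_v=\log\rho_1\circ z_1+A_v(\dv v)-\log\rho_0,
\end{equation}
and on $B_R$ we have
\begin{equation}\label{eq:bounds}
\|f_v\|_\infty\le C(1+R),\qquad \|f_v\|_s+\|k_v\|_s+\|e_v\|_s\le C_R .
\end{equation}

The next lemma says that, near $v$, the reachable log-densities lie asymptotically in an ellipsoid. Its radius is the unused norm $r_v$.

\begin{lemma}\label{lem:defect}
If $v_n\wto v$ in $B_R$, then $f_{v_n}\to f_v$ uniformly, $\liminf K(v_n)\ge K(v)$, and
\begin{equation}\label{eq:defect}
\limsup_n\,[f_{v_n}-f_v]_v^2\le\limsup_n\|v_n-v\|_\cH^2\le r_v^2 .
\end{equation}
\end{lemma}
\begin{proof}
Put $w_n=v_n-v$. By \eqref{eq:fv},
\[
f_{v_n}-f_v=A_{v_n}(\dv w_n)+(A_{v_n}-A_v)(\dv v)+(\log\rho_1\circ z_1^n-\log\rho_1\circ z_1).
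\]
The last two terms tend to zero in $H^s$, by Lemma \ref{lem:flow} and dominated convergence in $t$. The first satisfies
\[
[A_{v_n}(\dv w_n)]_{v_n}\le\|\dv w_n\|_{L^2H^s}\le\|w_n\|_\cH .
\]
Together with \eqref{eq:normcont} and $\|w_n\|_\cH^2=\|v_n\|_\cH^2-\|v\|_\cH^2+o(1)$, this proves \eqref{eq:defect}.

The functions $\dv w_n$ are bounded in $L^2([0,1];C^1)$, so $(A_{v_n}-A_v)(\dv w_n)\to0$ uniformly. Also $A_v(\dv w_n)\wto0$ in $H^s$, hence uniformly. Thus $f_{v_n}\to f_v$ uniformly. In the same way, $v_n(z^n_t,t)\wto v(z_t,t)$ in $L^2(\rho_0\,dx\,dt)$, which gives the inequality for $K$.
\end{proof}

\begin{lemma}\label{lem:dense}
Every $v\in\cM$ with $\|v\|_\cH<R$ is a strong limit in $\cH$ of smooth fields in $\cM$.
\end{lemma}
\begin{proof}
Let $v_n$ be Fourier truncations of $v$ converging in $\cH$. By \eqref{eq:defect}, the smooth densities $\rho^{v_n}$ converge to $\rho_0$ in $H^s$. Consider the map
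\[
\chi\mapsto\rho_0(\id+\nabla\chi)\det(I+\nabla^2\chi)-\rho_0 .
\]
It is $C^1$ near $0$ from mean-zero $H^{s+2}$ to mean-zero $H^s$, and its derivative at $0$ is the isomorphism $\chi\mapsto\dv(\rho_0\nabla\chi)$. Hence there are $\chi_n\to0$ in $H^{s+2}$ such that $\id+\nabla\chi_n$ pushes $\rho^{v_n}$ to $\rho_0$. They are smooth by elliptic regularity.

The path $\id+t\nabla\chi_n$ is the flow of $u_n=\nabla\chi_n\circ(\id+t\nabla\chi_n)^{-1}$, and $\|u_n\|_\cH\to0$ by \eqref{eq:comp}. Let $\tau_n=\|u_n\|_\cH+1/n$. Run $u_n$ backward on $[0,\tau_n]$ and then $v_n$ on $[\tau_n,1]$, rescaling time and speed in each part. The resulting smooth field sends $\rho_0$ to $\rho^{v_n}$ and then to $\rho_1$. Its first part has squared norm $\|u_n\|_\cH^2/\tau_n\to0$, and its second part converges to $v$. For large $n$ it lies in $B_R$.
\end{proof}

\subsection{Spectral asymptotics and the Monte Carlo error}

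The embedding $H^s\subset L^2(\rho_0)$ is compact and dense. So for each $v$ there are an orthonormal basis $\phi_j\in H^s$ of $L^2(\rho_0)$ and numbers $\mu_j\downarrow0$ such that
\[
[f]_v^2=\sum_j\mu_j^{-1}\langle f,\phi_j\rangle_{\rho_0}^2 .
\]
We use Weyl's law in the following form \cite{hormander,shubin}. Let $L$ be a classical elliptic pseudodifferential operator of positive order on $\T$, positive and self-adjoint with respect to a smooth density, with principal symbol $l$. Then the number of its eigenvalues below $\lambda$ is asymptotic to $(2\pi)^{-d}\operatorname{vol}\{l<\lambda\}$ as $\lambda\to\infty$.

\begin{lemma}\label{lem:weyl}
For every $v\in\cH$, we have $\#\{j:\mu_j>\lambda\}\sim W(v)\lambda^{-p}$ as $\lambda\downarrow0$. If $v$ is smooth, the minimal preimage $A_v^\dagger f$ of $f\in H^s$ satisfies $\|A_v^\dagger f\|_{L^2H^{-1}}\le C_v\|f\|_{-1}$, with $C_v$ depending on $v$.
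\end{lemma}
\begin{proof}
Let $v$ be smooth. By a change of variables, the adjoint of $A_v:L^2H^s\to L^2(\rho_0)$ is
\[
(A_v^*f)_t=(1-\Delta)^{-s}\Big[\frac{\rho_0f}{\det\nabla z_t}\circ z_t^{-1}\Big].
\]
The curve $t\mapsto z_t$ is continuous in $C^\infty$. Hence $Q=A_vA_v^*$ is an integral of a continuous family of classical pseudodifferential operators of order $-2s$. By the transformation rule for symbols, its principal symbol is $a_v>0$.

The operator $Q$ is self-adjoint on $L^2(\rho_0)$, and it is positive and injective because $A_v^*$ is injective. By ellipticity, it is an isomorphism $H^\sigma\to H^{\sigma+2s}$ for every real $\sigma$. For smooth $f$, the function $A_v^*Q^{-1}f$ is a preimage of $f$ orthogonal to $\ker A_v$. Therefore
\[
A_v^\dagger=A_v^*Q^{-1},\qquad [f]_v^2=\langle Q^{-1}f,f\rangle_{\rho_0}.
\]
Since $A_v^*$ maps $H^{\sigma-2s}$ boundedly into $L^2H^\sigma$ for every $\sigma$, the bound on $A_v^\dagger$ follows. The $1/\mu_j$ are the eigenvalues of $Q^{-1}$, so Weyl's law gives the asymptotics.

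For general $v$, take smooth $v_n\to v$. By \eqref{eq:normcont} and the min-max principle, $\mu_j(v_n)/\mu_j(v)\to1$ uniformly in $j$. Since $W(v_n)\to W(v)$, the asymptotics pass to $v$.
\end{proof}

We measure the Monte Carlo error by the squared dual norm
\begin{equation}\label{eq:S}
S_N(v,\kappa)=\sup_{f\in H^s\setminus\{0\}}\frac{\zeta_N(f)^2}{\|f\|_{\rho_0}^2+\kappa\eps_N[f]_v^2}=\sum_j\frac{\mu_j}{\mu_j+\kappa\eps_N}\,\zeta_N(\phi_j)^2 .
\end{equation}
Talagrand's inequality \cite{talagrand} will be used in its Bernstein form. If $Z$ is the supremum of $N|\zeta_N(f)|$ over a countable class with $Pf^2\le1$ and $|f|\le U$, then, with a universal constant $C$,
\begin{equation}\label{eq:tal}
\mathbb P(|Z-\mathbb EZ|\ge u)\le C\exp\Big(-\frac{u^2}{C(N+U\mathbb EZ+Uu)}\Big).
\end{equation}

\begin{lemma}\label{lem:mc}
There is an event $\Omega_0$ of probability one on which $S_N(v,\kappa)/\eps_N\to\Lambda_v(\kappa)$ for all $v\in\cH$ and all $\kappa>0$.
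\end{lemma}
\begin{proof}
First fix $v$ and $\kappa$, and let the constants depend on them. We have $\mathbb E\zeta_N(\phi_j)^2=(1-(P\phi_j)^2)/N$ and $\sum_j(P\phi_j)^2=1$. By Lemma \ref{lem:weyl}, as $\lambda\downarrow0$,
\[
\sum_j\frac{\mu_j}{\mu_j+\lambda}=\int_0^\infty\frac{\#\{j:\mu_j>\lambda y\}}{(1+y)^2}\,dy\sim W(v)\lambda^{-p}\int_0^\infty\frac{y^{-p}\,dy}{(1+y)^2}=\beta W(v)\lambda^{-p}.
\]
Since $\eps_N^{-p}/N=\eps_N$, this gives $\mathbb ES_N\sim\eps_N\Lambda_v(\kappa)$.

Apply \eqref{eq:tal} to $Z=N\sqrt{S_N}$, using a countable dense subset of the functions for which the denominator in \eqref{eq:S} is at most one. The interpolation inequality $\|f\|_\infty\le C\|f\|_0^{1-p}\|f\|_s^p$ allows $U=C\eps_N^{-p/2}$. As $\mathbb EZ\le CN\sqrt{\eps_N}$ and $p<1$, we have $U\mathbb EZ+U^2\le CN$. Integrating \eqref{eq:tal} gives $\operatorname{Var}Z\le CN=o(N^2\eps_N)$, so
\[
\mathbb EZ\sim N\big(\eps_N\Lambda_v(\kappa)\big)^{1/2}.
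\]
For $u=\eta N\sqrt{\eps_N}$ with $0<\eta<1$, the right side of \eqref{eq:tal} is at most $C\exp(-c\eta^2N^{p/(1+p)})$. The Borel--Cantelli lemma now gives almost sure convergence.

Let $\Omega_0$ be the event of convergence for all rational $\kappa$ and all $v$ in a countable dense subset of $\cH$. The general case follows on $\Omega_0$ from \eqref{eq:normcont}, the monotonicity of $S_N$ in $\kappa$ and the continuity of $W$.
\end{proof}

From now on we fix a sample sequence in $\Omega_0$. This event does not depend on $R$ or $\alpha_N$, so our results also allow a data-dependent choice of $\alpha_N$.

We record some consequences of Lemma \ref{lem:mc}. Taking $v=0$ and $\kappa=1$, there is $N_0$ such that
\begin{equation}\label{eq:unif}
|\zeta_N(f)|\le C\sqrt{\eps_N}\,\|f\|_0+C\eps_N\|f\|_s\qquad(f\in H^s,\ N\ge N_0).
\end{equation}
For fixed $f\in H^s$, we have $\limsup\zeta_N(f)^2/\eps_N\le C\kappa^{-p}\|f\|_0^2$. Letting $\kappa\to\infty$ gives
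\begin{equation}\label{eq:fixed}
\zeta_N(f)=o(\sqrt{\eps_N}).
\end{equation}
If $\|q_N\|_0=o(\sqrt{\eps_N})$ and $\|q_N\|_s=O(1)$, then $\limsup\zeta_N(q_N)^2/\eps_N^2=O(\kappa^{1-p})$. Letting $\kappa\to0$ gives
\begin{equation}\label{eq:small}
\zeta_N(q_N)=o(\eps_N).
\end{equation}
Since $Pe^{f_v}=1$, we have $\cD(v)=P(e^{f_v}-1-f_v)$, and hence
\begin{equation}\label{eq:quad}
\tfrac12e^{-\|f_v\|_\infty}\|f_v\|_{\rho_0}^2\le\cD(v)\le\tfrac12e^{\|f_v\|_\infty}\|f_v\|_{\rho_0}^2 .
\end{equation}
Combining \eqref{eq:bounds}, \eqref{eq:unif} and \eqref{eq:quad} with Young's inequality, for $v\in B_R$ and $N\ge N_0$,
\begin{equation}\label{eq:basic}
\eps_NG_N(v)=\cD(v)-\zeta_N(f_v)\ge\tfrac12\cD(v)-C_R\eps_N,\qquad |K_N(v)-K(v)|\le C_R\sqrt{\eps_N}.
\end{equation}

\subsection{Lower bound and recovery sequences}

The next two propositions also hold along any subsequence of sample sizes, with the same proofs.

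\begin{proposition}\label{prop:lower}
Let $v_N\wto v$ in $B_R$.
\begin{enumerate}[(i)]
\item If $v\notin\cM$, then $\liminf\eps_NG_N(v_N)>0$.
\item If $v\in\cM$, then $\liminf G_N(v_N)\ge-\Psi(v)$. If moreover $G_N(v_N)\to-\Psi(v)$, then $\cD(v_N)/\eps_N\to\gamma\Psi(v)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By Lemma \ref{lem:defect}, $\cD(v_N)\to\cD(v)>0$. Now apply \eqref{eq:basic}.

(ii) Put $y_N=\|f_{v_N}\|_{\rho_0}^2/\eps_N$. Since $f_{v_N}\to0$ uniformly, \eqref{eq:quad} gives $\cD(v_N)/\eps_N=(\frac12+o(1))y_N$. Along a subsequence with $y_N\to\infty$, we have $G_N(v_N)\to\infty$ by \eqref{eq:basic}. Along a subsequence with $y_N\to y<\infty$, Lemma \ref{lem:mc} and \eqref{eq:defect} give, for every $\kappa>0$,
\begin{align*}
\limsup\big(-G_N(v_N)\big)&\le\sqrt{\Lambda_v(\kappa)(y+\kappa r_v^2)}-\frac y2\\
&=\frac12\big(\Lambda_v(\kappa)+\kappa r_v^2\big)-\frac12\Big(\sqrt{\Lambda_v(\kappa)}-\sqrt{y+\kappa r_v^2}\Big)^2 .
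\end{align*}
The lower bound follows from \eqref{eq:Psi}.

Suppose that $G_N(v_N)\to-\Psi(v)$. If $r_v>0$, the last square must vanish at $\kappa=\kappa_v$. By \eqref{eq:kappa}, this means $y=(1-p)\Lambda_v(\kappa_v)=2\gamma\Psi(v)$. If $r_v=0$, letting $\kappa\to\infty$ gives $y=0=2\gamma\Psi(v)$. Thus every subsequential limit of $y_N$ equals $2\gamma\Psi(v)$.
\end{proof}

\begin{proposition}\label{prop:recovery}
Let $v\in\cM$ be smooth with $r_v>0$, and let $\kappa>\kappa_v$. There are $v_N\in B_R$ such that
\[
v_N\wto v,\qquad \|v_N-v\|_{L^2}=o(\sqrt{\eps_N}),\qquad G_N(v_N)\to-\tfrac{1+p}2\Lambda_v(\kappa).
\]
\end{proposition}
\begin{proof}
We first choose the log-density that best fits the noise:
\[
h_N=\sum_j\frac{\mu_j\,\zeta_N(\phi_j)}{\mu_j+\kappa\eps_N}\,\phi_j .
\]
By \eqref{eq:S},
\[
\zeta_N(h_N)=S_N=\|h_N\|_{\rho_0}^2+\kappa\eps_N[h_N]_v^2,\qquad \partial_\kappa S_N=-\eps_N[h_N]_v^2 .
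\]
The functions $S_N/\eps_N$ are convex in $\kappa$ and converge pointwise to the differentiable function $\Lambda_v$. Hence their derivatives converge, and
\begin{equation}\label{eq:hN}
[h_N]_v^2\to\frac{p\Lambda_v(\kappa)}\kappa<r_v^2,\qquad \frac{\|h_N\|_{\rho_0}^2}{\eps_N}\to(1-p)\Lambda_v(\kappa),\qquad \frac{\zeta_N(h_N)}{\eps_N}\to\Lambda_v(\kappa).
\end{equation}
By \eqref{eq:fixed}, each coefficient of the $L^2$-bounded sequence $h_N/\sqrt{\eps_N}$ tends to zero. This sequence therefore converges weakly to zero in $L^2(\T)$, and so $\|h_N\|_{-1}=o(\sqrt{\eps_N})$.

We next realize $h_N$ by a flow. Set
\[
g_N=A_v^\dagger h_N,\qquad w_N=-\nabla(1-\Delta)^{-1}g_N,\qquad v_N=v+w_N .
\]
Then $\|w_N\|_\cH\le[h_N]_v$, and Lemma \ref{lem:weyl} gives $\|w_N\|_{L^2}\le\|g_N\|_{L^2H^{-1}}=o(\sqrt{\eps_N})$. Thus $w_N\wto0$ in $\cH$, and $\limsup\|v_N\|_\cH^2<R^2$ by \eqref{eq:hN}. For the finitely many $N$ with $v_N\notin B_R$, replace $v_N$ by $v$.

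Let $z^N$ be the flow of $v_N$ and put $q_N=f_{v_N}-h_N$. Since $f_v=0$ and $\dv w_N=g_N-(1-\Delta)^{-1}g_N$, formula \eqref{eq:fv} gives
\[
q_N=\big(\log\rho_1\circ z_1^N-\log\rho_1\circ z_1\big)+(A_{v_N}-A_v)(\dv v_N)-A_v(1-\Delta)^{-1}g_N .
\]
By Lemma \ref{lem:flow}(iii), $\sup_t\|z_t^N-z_t\|_0=o(\sqrt{\eps_N})$. Also $\dv v_N$ is bounded in $L^2([0,1];C^1)$. Hence all three terms are $o(\sqrt{\eps_N})$ in $L^2(\T)$. Moreover $\|q_N\|_s=O(1)$ by \eqref{eq:bounds} and \eqref{eq:hN}, so \eqref{eq:small} applies. Since $f_{v_N}\to0$ uniformly, \eqref{eq:quad} yields
\[
-\eps_NG_N(v_N)=\zeta_N(h_N)-\tfrac12\|h_N\|_{\rho_0}^2+o(\eps_N).
\]
The claim follows from \eqref{eq:hN}.
\end{proof}

\section{Convergence from OT-Flow to optimal transport in the joint limit}\label{sec:joint}

\subsection{$\Gamma$-convergence of the training loss}

For $v\in\cM$ define
\[
F_b(v)=K(v)-b\Psi(v)\quad(0\le b<\infty),\qquad F_\infty(v)=-\Psi(v),
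\]
and set $F_b=+\infty$ on $B_R\setminus\cM$. By \eqref{eq:rescale}, the functionals in the next theorem are the training loss up to a shift and a positive factor.

\begin{theorem}\label{thm:gamma}
Almost surely, the following holds for every $R>\|v_*\|_\cH$ and every sequence $\alpha_N\to\infty$ with $b_N=\alpha_N\eps_N\to b\in[0,\infty]$.
\begin{enumerate}[(i)]
\item If $b<\infty$, then $K_N+b_NG_N$ $\Gamma$-converges to $F_b$ in the weak topology of $B_R$.
\item If $b=\infty$, then $G_N+b_N^{-1}K_N$ $\Gamma$-converges to $F_\infty$ in the same topology.
\item Every trained sequence has weak cluster points, and each of them minimizes $F_b$.
\end{enumerate}
The same holds along any subsequence of sample sizes.
\end{theorem}
\begin{proof}
Let $v_N\wto v$. If $v\notin\cM$, Proposition \ref{prop:lower}(i) shows that both $G_N(v_N)$ and $b_NG_N(v_N)=\alpha_N\eps_NG_N(v_N)$ tend to $+\infty$. If $v\in\cM$, then
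\[
\liminf K_N(v_N)\ge K(v),\qquad \liminf G_N(v_N)\ge-\Psi(v),
\]
by Lemma \ref{lem:defect}, \eqref{eq:basic} and Proposition \ref{prop:lower}(ii). Since $K_N\ge0$, these give the $\liminf$ inequality for every $b$.

For the $\limsup$ inequality, let $v\in\cM$. If $r_v=0$, use the constant sequence, for which $G_N(v)=0=\Psi(v)$. If $v$ is smooth and $r_v>0$, use Proposition \ref{prop:recovery}. Its sequence satisfies $K_N(v_N)\to K(v)$ by Lemma \ref{lem:flow}(iii) and \eqref{eq:basic}. Letting $\kappa\downarrow\kappa_v$ and using \eqref{eq:kappa}, we see that the $\Gamma$-$\limsup$ at $v$ is at most $F_b(v)$. The remaining case follows from Lemma \ref{lem:dense}, because $K$ and $\Psi$ are strongly continuous and the $\Gamma$-$\limsup$ is lower semi-continuous.

A trained sequence minimizes the functionals in (i) and (ii) up to $o(1)$. Since $B_R$ is compact and $v_*\in\cM$, part (iii) follows.
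\end{proof}

\subsection{Rate of convergence below the threshold}

The next estimate also allows the clipping radius to grow.

\begin{theorem}\label{thm:rate}
Let $R_0>\|v_*\|_\cH$. There is a deterministic $\alpha_0$ such that, almost surely, the following holds for all $N\ge N_0$, $R\ge R_0$ and $\alpha\in[\alpha_0,\infty)$. If $v\in B_R$ and $J_N(v)\le\inf_{B_R}J_N+\delta$, then
\begin{align*}
\cE(v)+\|z_1^v-T_*\|_{\rho_0}^2&\le C\alpha^{-2}+\alpha\,(C_R\eps_N+C\delta),\\
\cD(v)&\le C\alpha^{-2}+C_R\eps_N+C\delta .
\end{align*}
Moreover, $\|v-v_*\|_{L^2}^2\le C_R\,\cE(v)$.
\end{theorem}

For example, with $\alpha=\eps_N^{-1/3}$ and $\delta\le\eps_N$, the squared errors of the velocity and the map are at most $C_R\eps_N^{2/3}$. They tend to zero polynomially even if $R$ grows like $c\log N$ with $c$ small.

\begin{proof}
Let $\tilde\rho$ be the probability density proportional to $\rho_1e^{-2\varphi_1/\alpha}$. Define $\tilde f_v$ and $\tilde\cD(v)$ with $\tilde\rho$ in place of $\rho_1$. By \eqref{eq:calib},
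\begin{equation}\label{eq:tilt}
J_N(v)=-P_N\tilde f_v+\alpha^{-1}P_Ne_v+(\text{a term independent of }v).
\end{equation}
The equation $\rho_1(\id+\nabla\psi)\det(I+\nabla^2\psi)=\rho_0$ has linearization $\chi\mapsto\dv(\rho_0(I+\nabla^2\psi)^{-1}\nabla\chi)$, which is invertible on mean-zero functions. Apply the implicit function theorem in a Sobolev space of high order, with parameter $1/\alpha$. For large $\alpha$, the Benamou--Brenier field $\tilde v$ from $\rho_0$ to $\tilde\rho$ then satisfies
\[
\sup_t\|\tilde v_t-v_*(\cdot,t)\|_{C^{s+1}}\le C/\alpha .
\]
Hence $\tilde v\in B_{R_0}$ for $\alpha\ge\alpha_0$, with $\tilde f_{\tilde v}=0$ and $e_{\tilde v}\le C\alpha^{-2}$. Comparing $v$ with $\tilde v$ in \eqref{eq:tilt} gives
\[
P_Ne_v-\alpha P_N\tilde f_v\le C\alpha^{-2}+\alpha\delta .
\]
The bounds \eqref{eq:bounds} hold for $\tilde f_v$ uniformly in $\alpha\ge1$. So the proof of \eqref{eq:basic} gives $-P_N\tilde f_v\ge\frac12\tilde\cD(v)-C_R\eps_N$. Also $\|e_v\|_0^2\le C\|e_v\|_\infty\cE(v)\le C_R\cE(v)$, so \eqref{eq:unif} gives $P_Ne_v\ge\frac12\cE(v)-C_R\eps_N$. Therefore
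\[
\cE(v)+\alpha\tilde\cD(v)\le C\alpha^{-2}+C_R\alpha\eps_N+2\alpha\delta .
\]
With $\nu=(z_1)_\#\rho_0$, Pinsker's inequality yields
\[
\cD(v)=\tilde\cD(v)+\int\log\frac{\tilde\rho}{\rho_1}\,d(\nu-\tilde\rho)+\KL[\tilde\rho\|\rho_1]\le2\tilde\cD(v)+C\alpha^{-2}.
\]
Since $v_*$ is Lipschitz, Gr\"onwall's inequality gives $|z_t-z_t^*|^2\le Ce_v$, which controls the map. The last assertion holds because $(z_t)_\#\rho_0$ has density at least $1/C_R$.
\end{proof}

\subsection{The sharp threshold}

To prove failure above the threshold, we must show that $\Psi$ moves the minimizer away from $v_*$. Changes of time already suffice.

\begin{lemma}\label{lem:notmin}
If $\rho_0\ne\rho_1$ and $R>\|v_*\|_\cH$, then $v_*$ does not minimize $F_b$ for any $b\in(0,\infty]$.
\end{lemma}
\begin{proof}
The function $\psi$ is periodic and not constant, so $\nabla^2\psi$ has a negative eigenvalue somewhere. Let $t_*\in(1,\infty)$ be the first time at which $I+t\nabla^2\psi$ is singular at some point. The formulas for $z_t^*$ and $v_*$ make sense for $0\le t<t_*$. For these $t$, put
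\[
n(t)=\|v_*(\cdot,t)\|_{s+1}^2,\qquad
w(t)=\frac p{d(2\pi)^d}\int_\T\int_{S^{d-1}}a_{v_*}^{p-1}\,\frac{\rho_0\,|(I+t\nabla^2\psi)^{-1}\omega|^{-2s}}{\det(I+t\nabla^2\psi)}\,d\omega\,dx>0 .
\]
Here $a_{v_*}=a_{v_*}(x,\omega)$ is the fixed function in \eqref{eq:W}. After the change of variables $y=z_t^*(x)$ in $n(t)$, both integrands are rational in $t$. Their coefficients are continuous and their denominators do not vanish for $t<t_*$. Hence $n$ and $w$ are real analytic on $[0,t_*)$. Moreover,
\[
(\nabla v_*)\circ z_t^*=\nabla^2\psi\,(I+t\nabla^2\psi)^{-1}
\]
is unbounded as $t\uparrow t_*$. Since $H^{s+1}\subset C^1$, the function $n$ is unbounded.

Let $\chi$ be smooth on $[0,1]$ with mean zero. For small $|\eta|$, set $m=1+\eta\chi$ and $\tau(t)=\int_0^tm$, and define
\[
v^\eta(\cdot,\tau(t))=v_*(\cdot,t)/m(t).
\]
The flow of $v^\eta$ at time $\tau(t)$ is $z_t^*$, so $v^\eta\in\cM$. The kinetic energy of $v_*$ is constant in time. Therefore
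\begin{gather*}
K(v^\eta)=K(v_*)\int_0^1\frac{dt}m=K(v_*)+O(\eta^2),\qquad \|v^\eta\|_\cH^2=\int_0^1\frac nm\,dt,\\
\frac d{d\eta}\Big|_{\eta=0}W(v^\eta)=\int_0^1w\chi\,dt .
\end{gather*}
By \eqref{eq:Psi},
\[
\frac d{d\eta}\Big|_{\eta=0}\log\Psi(v^\eta)=\frac1{1+p}\int_0^1\Big(\frac{w(t)}{W(v_*)}+\frac{p\,n(t)}{r_{v_*}^2}\Big)\chi(t)\,dt .
\]
If $v_*$ minimized $F_b$ with $b>0$, this derivative would vanish for every $\chi$. The bracket would then be constant on $[0,1]$, and by analyticity on $[0,t_*)$. This is impossible, since $w>0$ and $n$ is unbounded.
\end{proof}

\begin{theorem}\label{thm:threshold}
Let $\rho_0\ne\rho_1$ and $R>\|v_*\|_\cH$. Almost surely, for every sequence $\alpha_N\in[1,\infty]$ and every trained sequence $v_N$, the following are equivalent:
\begin{enumerate}[(i)]
\item $v_N\to v_*$ in $L^2(\T\times[0,1])$;
\item $v_N\wto v_*$ in $\cH$;
\item $\alpha_N\to\infty$ and $\alpha_N=o\big(N^{2s/(2s+d)}\big)$.
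\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{thm:rate} shows that (iii) implies (i). Boundedness in $\cH$ shows that (i) implies (ii). Assume now that (ii) holds and (iii) fails. Along a subsequence, either $\alpha_N\to\infty$ and $b_N\to b\in(0,\infty]$, or $\alpha_N\to\alpha<\infty$.

The first case contradicts Theorem \ref{thm:gamma}(iii) and Lemma \ref{lem:notmin}.

In the second case, \eqref{eq:bounds} and \eqref{eq:unif} show that $J_N+P_N\log\rho_0$ converges uniformly on $B_R$ to $\cD+K/\alpha$. This functional is weakly lower semi-continuous, so $v_*$ minimizes it. For $0<\lambda<1$, however, the field $\lambda v_*(x,\lambda t)$ lies in $B_R$. Its kinetic energy is $\lambda^2K(v_*)$ and its test error is $O((1-\lambda)^2)$. As $K(v_*)>0$, it has a smaller value than $v_*$ when $\lambda$ is close to $1$. This is a contradiction.
\end{proof}

The failure is not confined to the time parametrization. The learned map itself can stay away from the optimal map.

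\begin{proposition}\label{prop:map}
Let $\rho_1$ be nonconstant and let $b_0>0$. There are a smooth positive $\rho_0$ and a radius $R>\|v_*\|_\cH$ such that, almost surely, every trained sequence with $\liminf\alpha_N\eps_N\ge b_0$ satisfies
\[
\liminf_N\|z_1^{v_N}-T_*\|_0>0 .
\]
\end{proposition}
\begin{proof}
Choose $e\in\R^d$ with $e\cdot\nabla\rho_1\not\equiv0$. Let $\chi$ be the positive multiple of $\dv(e/\rho_1)$ with $\|\nabla\chi\|_{s+1}=1$. Integration by parts gives $\langle\nabla\chi,e/\rho_1\rangle_{s+1}<0$. Hence a small positive multiple $u$ of $e/\rho_1$ satisfies
\[
m:=\|\nabla\chi+u\|_{s+1}<1 .
\]
The flow $Y_t$ of $u$ preserves $\rho_1$, because $\dv(\rho_1u)=0$.

For small $\tau>0$, take $R=2\tau$, and let $\rho_0$ be the pullback of $\rho_1$ under $\id+\tau\nabla\chi$. This map is then $T_*$, and $\|v_*\|_\cH=\tau+O(\tau^2)<R$. If $v\in B_R$ has time-one map $T_*$, Lemma \ref{lem:flow}(i) gives $\tau\le e^{CR}\|v\|_\cH$. Thus
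\[
r_v^2\le(3+O(\tau))\tau^2 .
\]
On the other hand, the path $Y_{\tau t}\circ(\id+t\tau\nabla\chi)$ defines an exact transport with velocity $v'=\tau(\nabla\chi+u)+O(\tau^2)$ in $\cH$. Thus
\[
r_{v'}^2=(4-m^2+O(\tau))\tau^2 .
\]
Uniformly on $B_R$, we have $K=O(\tau^2)$ and $W=(1+O(\tau))W_0$, where $W_0>0$ does not depend on $\tau$. It follows that $\Psi(v')-\Psi(v)\ge c\tau^{2p/(1+p)}$, which dominates $\tau^2$.

Fix $\tau$ small enough. Then for every $b\in[b_0,\infty]$, no minimizer of $F_b$ has time-one map $T_*$. The claim follows from Theorem \ref{thm:gamma}(iii) and Lemma \ref{lem:flow}(ii), by passing to subsequences.
\end{proof}

\subsection{The generalization error}

We finally show that the quantity which training maximizes through $\Psi$ is, up to the factor $\gamma$, the test error.

\begin{theorem}\label{thm:risk}
Let $R>\|v_*\|_\cH$. Almost surely, the following holds for every trained sequence $v_N$ with $\alpha_N\sqrt{\eps_N}\to\infty$. Along any subsequence on which $v_N\wto v$,
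\begin{equation}\label{eq:risk}
N^{\frac{2s}{2s+d}}\,\KL[\rho_0\|\rho^{v_N}]\longrightarrow\frac{2s-d}{2s+d}\,\Psi(v).
\end{equation}
Moreover:
\begin{enumerate}[(i)]
\item If $\alpha_N\eps_N\to0$, the whole sequence in \eqref{eq:risk} converges to $\gamma\Psi(v_*)$.
\item If $\alpha_N\eps_N\to\infty$, in particular for the plain CNF, it converges to $\gamma\max_\cM\Psi$.
\item If $\rho_0\ne\rho_1$ and $\liminf\alpha_N\eps_N>0$, every limit in \eqref{eq:risk} is strictly larger than $\gamma\Psi(v_*)$.
\item If $d\ge2$ and $R$ is large, then $\Psi(v_*)\le CR^{2d/(2s+d)}$, whereas $\max_\cM\Psi\ge cR$.
\end{enumerate}
\end{theorem}
\begin{proof}
To prove \eqref{eq:risk}, we may pass to a further subsequence with $b_N\to b\in[0,\infty]$. Then $v\in\cM$ minimizes $F_b$. By Proposition \ref{prop:lower}(ii), it suffices to show that
\begin{equation}\label{eq:goal}
\limsup G_N(v_N)\le-\Psi(v).
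\end{equation}
For $0<b<\infty$, we have $K_N(v_N)+b_NG_N(v_N)\to K(v)-b\Psi(v)$ and $\liminf K_N(v_N)\ge K(v)$. These give \eqref{eq:goal}. For $b=\infty$, we have $G_N(v_N)\le G_N(v_N)+b_N^{-1}K_N(v_N)\to-\Psi(v)$.

For $b=0$, we have $v=v_*$. Theorem \ref{thm:rate} gives $\cD(v_N)=O(\eps_N)$, since $\alpha_N^{-2}=o(\eps_N)$. By \eqref{eq:Klower} and \eqref{eq:basic},
\[
K_N(v_N)\ge K(v_*)-O(\sqrt{\eps_N}).
\]
Let $v_N'$ be the sequence of Proposition \ref{prop:recovery} for $v_*$ and some $\kappa>\kappa_{v_*}$. Lemma \ref{lem:flow}(iii) and \eqref{eq:basic} give $K_N(v'_N)\le K(v_*)+O(\sqrt{\eps_N})$. Since $\sqrt{\eps_N}/b_N\to0$, comparison in \eqref{eq:rescale} yields
\[
G_N(v_N)\le G_N(v_N')+o(1).
\]
Letting $N\to\infty$ and then $\kappa\downarrow\kappa_{v_*}$ proves \eqref{eq:goal}.

Parts (i) and (ii) now follow from Theorem \ref{thm:gamma}(iii). For (iii), Lemma \ref{lem:notmin} gives $F_b(v)<F_b(v_*)$, while $K(v)\ge K(v_*)$. Hence $\Psi(v)>\Psi(v_*)$.

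The first bound in (iv) is immediate from \eqref{eq:Psi}. For the second, let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors and let $L=c_0R$. Define $v$ as $4L\sin(2\pi x_2)\mathbf e_1$ on $[0,\frac14]$, as its negative on $[\frac14,\frac12]$, and as $v_*$ run at double speed on $[\frac12,1]$. For small fixed $c_0$ and large $R$, this is an exact transport with $\|v\|_\cH\le R/2$, and $L\ge1$. For $t\le\frac14$,
\[
\det\nabla z_t=1,\qquad \nabla z_t^{-T}\xi=\xi-\sigma_t\xi_1\mathbf e_2,\qquad \sigma_t=8\pi Lt\cos(2\pi x_2).
\]
Suppose that $\cos(2\pi x_2)\ge\frac12$, $\xi_1>0$, $0\le\xi_2\le L\xi_1$, and $|\xi_j|\le\xi_1$ for $j\ge3$. The times $t\le\frac14$ with $0\le\sigma_t-\xi_2/\xi_1\le1$ have measure at least $1/(8\pi L)$. At these times $|\nabla z_t^{-T}\xi|\le\sqrt d\,\xi_1$. Thus $a_v(x,\xi)\ge cL^{-1}\xi_1^{-2s}$, which exceeds one for $\xi_1<c'L^{-1/(2s)}$. Consequently,
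\[
W(v)\ge c\int_0^{c'L^{-1/(2s)}}L\,\xi_1^{d-1}\,d\xi_1\ge cL^{1-p}.
\]
By \eqref{eq:Psi}, $\Psi(v)\ge cR^{(1-p)/(1+p)}R^{2p/(1+p)}=cR$.
\end{proof}

In practice, OT-Flow uses gradient fields $v=-\nabla\Phi$. Theorems \ref{thm:gamma}, \ref{thm:rate}, \ref{thm:threshold} and \ref{thm:risk}, except for Theorem \ref{thm:risk}(iv), remain true when $\cH$ is replaced by its closed subspace of gradient fields. Indeed, the lower bounds pass to any subspace. The fields $u_n$ in Lemma \ref{lem:dense}, $w_N$ in Proposition \ref{prop:recovery} and $\tilde v$ in Theorem \ref{thm:rate} are gradients, and Fourier truncation and changes of time preserve gradients.

\section{Conclusion and discussion}\label{sec:dis}

We have identified the joint limit of OT-Flow in the sample size, the network size and the penalty parameter. Fitting the sampling noise creates a preference among exact transports, described by the functional $\Psi$. The kinetic penalty overcomes this preference exactly when $\alpha\ll N^{2s/(2s+d)}$. In the window
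\[
N^{s/(2s+d)}\ll\alpha\ll N^{2s/(2s+d)},
\]
the model learns the optimal transport and, if $\rho_0\neq\rho_1$, has a strictly smaller asymptotic test error than the unregularized flow.

The results concern smooth positive densities on the torus, Sobolev clipping and nearly global minimizers. They do not cover singular data, a Gaussian reference on $\R^d$, Euclidean clipping of trainable inner weights, or the training dynamics. We do not claim that the rate for the map in Theorem \ref{thm:rate} is optimal, and estimators designed for that task converge faster \cite{hr,manole}. As in \cite{jingli}, we have omitted the Hamilton--Jacobi penalty of \cite{onken}. It would be interesting to determine how that term changes the threshold.

\appendix

\section{Proof of Lemma \ref{lem:flow}}\label{app:flow}

Let $m\in\{s,s+1\}$. For smooth $g$ and $u$ with $\|u\|_m$ small, we claim that
\begin{equation}\label{eq:comp}
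\big|\,\|g\circ(\id+u)\|_\sigma-\|g\|_\sigma\big|\le C\|u\|_m\|g\|_\sigma,\qquad\sigma=0,1,\dots,m .
\end{equation}
For $\sigma=0$ this is a change of variables, since $H^m\subset C^1$. The induction step uses
\[
\|g\|_\sigma^2=\|g\|_{\sigma-1}^2+\|\nabla g\|_{\sigma-1}^2,\qquad \nabla\big(g\circ(\id+u)\big)=(I+\nabla u)^T\,\nabla g\circ(\id+u),
\]
and the fact that multiplication by a function in $H^{m-1}$ is bounded on $H^{\sigma-1}$, because $m-1>d/2$. The upper bound in \eqref{eq:comp} extends by approximation to $g\in H^\sigma$ and $u\in H^m$.

(i) Suppose first that $v$ is a finite Fourier sum in $x$. Consider an interval $[t_0,t_1]$ on which $\lambda=\int_{t_0}^{t_1}\|v_t\|_{s+1}dt$ is small. The function $u_t=z_t\circ z_{t_0}^{-1}-\id$ solves
\[
u_t=\int_{t_0}^tv_\tau\circ(\id+u_\tau)\,d\tau .
\]
A continuity argument with \eqref{eq:comp} gives $\|u_t\|_{s+1}\le2\lambda$. So composition with $\id+u_t$ has norm at most $e^{C\lambda}$ on $H^\sigma$. Splitting $[0,t]$ into such intervals proves the first bound for $z_t$. The second follows from $z_t-\id=\int_0^tv_\tau\circ z_\tau\,d\tau$. Time reversal gives the bounds for $z_t^{-1}$. For general $v$, the flows of its Fourier truncations and their inverses converge uniformly, and the bounds pass to the limit.

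(ii) Write
\[
z_t^n-z_t=\int_0^t\big(v_n(z_\tau^n,\tau)-v_n(z_\tau,\tau)\big)d\tau+\int_0^t(v_n-v)(z_\tau,\tau)\,d\tau .
\]
The last integral tends to zero for each $(x,t)$ by weak convergence, and uniformly by equicontinuity. Gr\"onwall's inequality gives $z^n\to z$ uniformly. Interpolation with the $H^{s+1}$ bound in (i) gives convergence in $H^s$, uniformly in $t$.

By (i), both $z_t^n\circ z_t^{-1}-\id=(z_t^n-z_t)\circ z_t^{-1}$ and $z_t\circ(z^n_t)^{-1}-\id=(z_t-z_t^n)\circ(z_t^n)^{-1}$ tend to zero in $H^s$. The operator norm bounds follow from \eqref{eq:comp} with $m=s$. For $g\in H^s$, the functions $g\circ z_t^n\circ z_t^{-1}$ converge uniformly to $g$, and their norms are at most $(1+o(1))\|g\|_s$. Hence they converge in $H^s$, and it remains to compose with $z_t$.

(iii) By (i),
\[
\|\partial_t(z'_t-z_t)\|_0\le e^{CR}\|v'_t-v_t\|_0+C\|v_t\|_{s+1}\|z'_t-z_t\|_0 .
\]
Gr\"onwall's inequality bounds $\sup_t\|z'_t-z_t\|_0$, and then $\|\partial_t(z'-z)\|_{L^2}$, by $C_R\|v'-v\|_{L^2}$. The bound for $K$ follows from $K(v)=\int_0^1\|\partial_tz_t\|_{\rho_0}^2dt$. \qed

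\section{Proof of Lemma \ref{lem:net}}\label{app:net}

Given $v\in B_R$, let $u$ be its truncation to the frequencies $|k|\le\ell$. A bar will denote the time average over each of the $\ell$ intervals in \eqref{eq:net}. Then $\bar u$ is an orthogonal projection of $v$, so $\bar u=v_\theta$ with $|\theta|\le R$. Since $s-d/2>1$, we have $\|u-v\|_{L^2([0,1];C^1)}\le CR/\ell$.

Every trajectory $y$ of a field in $B_R$ satisfies $|y_t-y_\tau|\le CR|t-\tau|^{1/2}$. Freezing $y$ on each interval gives, for $g\in L^1([0,1];C^1)$ and $j\le\ell$,
\begin{equation}\label{eq:avg}
\Big|\int_0^{j/\ell}(g-\bar g)(y_t,t)\,dt\Big|\le CR\,\ell^{-1/2}\int_0^1\|g_t\|_{C^1}dt .
\end{equation}
For $g=u$, an incomplete interval contributes at most $CR\ell^{-1/2}$ more. Gr\"onwall's inequality therefore gives
\[
\sup_{x,t}|z_t^{\bar u}(x)-z_t^v(x)|\le C_R\ell^{-1/2}.
\]
Now apply \eqref{eq:avg} with $g=\dv u$ and with $g=|u|^2$, and use $|\bar u|^2\le\overline{|u|^2}$. We obtain, pointwise on $\T$,
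\[
|f_{\bar u}-f_v|\le C_R\ell^{-1/2},\qquad k_{\bar u}\le k_v+C_R\ell^{-1/2}.
\]
Since $\alpha\ge1$, it follows that $J_N(\bar u)\le J_N(v)+C_R\ell^{-1/2}$. Finally, $\ell\ge N^2$ gives $\ell^{-1/2}\le1/N=o(\eps_N)$. \qed

\end{document}
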